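\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\hX{\widehat{\mathcal X}}
\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\bt{{\boldsymbol\theta}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

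\title{The Training Loss is the Finsler Distance\\ to Every Interpolating Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Acciaio, Heiss, Pammer and Yan showed that when mean-field training of a two-layer network
converges to a global minimizer, the limit is a minimizer nearest to the initialization in a Finsler
metric $d_G$, which weights length by the slope of the loss $L$. We ask which minimizers this
principle excludes, and find that it excludes none: $d_G(\mu,\nu)=L(\mu)$ for every initialization
$\mu$ and every interpolating network $\nu$, even if the gradient flow from $\mu$ stalls or diverges.
In control terms, training can be steered from anywhere to any prescribed interpolator with
arbitrarily little energy. For all standard activations, one more neuron than data points already
suffices. More generally, for a locally Lipschitz definable loss, with no coercivity assumption, we
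prove that $d_G$ collapses the bottom of each valley to a point, and that the identity holds exactly
when all strict sublevel sets are connected. Selection reappears at order $1/T$ in the training
time, and we compute this term.
\end{abstract}

\section{Introduction}\label{sec:intro}

An overparametrized network can fit its training data in a continuum of ways, and these solutions
make very different predictions on new inputs. Training returns one of them. A common way to explain
the choice is to look for a notion of complexity that the returned solution minimizes among all
interpolators. For linear least squares, this is the Euclidean distance to the initialization. For
nonlinear networks, there are obstructions to descriptions of such a simple kind \cite{VS,Whittle}.

Acciaio, Heiss, Pammer and Yan \cite{AHPY} adapt the geometry to the loss instead. They describe a
wide two-layer network by the law of its parameters, and define a pseudo-distance $d_G$ by weighting
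Wasserstein length with the slope $G$ of the loss $L$. Their control formulation yields an energy
$\cE_G^T$ such that the network trained from $\mu$ and stopped at time $T$ minimizes
$L+\cE_G^T(\mu,\cdot)$. If the flow converges to a global minimizer $\mu_\infty$, they deduce
\cite[Theorem 4.8]{AHPY} that
\begin{equation}\label{eq:principle}
\mu_\infty\in\arg\min\big\{d_G(\mu,\nu):\ \nu\in\arg\min L\big\}.
\end{equation}
They interpret this as regularization that survives infinite training, and they suggest relating
$d_G$ to norms on function space. How much \eqref{eq:principle} says depends on the size of the set on
its right-hand side. This leads to our question:
\begin{quote}
\textit{Which minimizers can $d_G$ tell apart, and how far are they from an arbitrary
initialization?}
\end{quote}

The second half of the question has a dynamical meaning. If $L(\nu)=0$, the gap $d_G(\mu,\nu)-L(\mu)$
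is the least energy of a control that pushes the training dynamics from $\mu$ to $\nu$. A path of
nonincreasing loss need not be cheap, because motion along a level set is charged at the full slope.
To close the gap, one has to travel along gradient lines or through regions of negligible slope, and
the gradient lines of a network may end at a bad critical point or run off to infinity.

\paragraph{Our contributions.}
We answer the question for mean-field two-layer networks, and for finite models of any architecture
whose loss is definable in an o-minimal structure. We call such losses tame. They need not be smooth
or coercive.
\begin{itemize}
\item A tame loss has finitely many valleys. The bottom of each is a single point of the
$d_G$-completion, and the loss is recovered from the distances to these points
(Theorem~\ref{thm:valley}). Two minimizers are at distance zero exactly when they share a valley.
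\item A tame loss equals the $d_G$-distance to each of its minimizers if and only if its strict
sublevel sets are connected (Corollary~\ref{cor:iff}). This holds for two-layer networks with $M$ data
points and at least $M+1$ neurons, and can fail with $M$ neurons (Proposition~\ref{prop:finite}).
\item In the mean-field model, $d_G(\mu,\nu)=L(\mu)$ for every $\mu$ and every minimizer $\nu$
(Theorem~\ref{thm:mf}). The set in \eqref{eq:principle} is therefore all of $\arg\min L$. For bounded
activations with a bounded continuous derivative, we prove this without any tameness.
\item If the flow converges to a minimizer $\mu_\infty$, then under a regularity assumption every
minimizer $\nu$ of a mean-field network satisfies
\[
\cE_G^T(\mu,\nu)=L(\mu)+\frac{d_\cZ(\mu_\infty,\nu)^2}{2T}+o(1/T),
\]
where $d_\cZ$ is the length distance inside the set of minimizers (Theorem~\ref{thm:second}).
\end{itemize}

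\paragraph{Paper organization.}
Section~\ref{sec:setup} introduces the metric and the two classes of losses.
Section~\ref{sec:tame} describes $d_G$ for tame losses. Section~\ref{sec:nn} treats networks of finite
and infinite width and derives the long-time expansion. The appendices contain a counterexample
without tameness, the argument for bounded activations, and the remaining proofs.

\subsection{Related Literature}

The closest work is \cite{AHPY}, from which we take $d_G$ and $\cE_G^T$. Its selection theorem assumes
convergence to a global minimizer. The general results of Chizat and Bach \cite{CB} and of Petit, Poon
and Peyr\'e \cite{PPP} show that the limit is a global minimizer, provided that the flow converges and
the initial law has large support. Our identity concerns the forced dynamics, and needs neither
hypothesis.

Paths of nonincreasing loss and connected sublevel sets were obtained for wide networks in
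\cite{FB,VBB,Nguyen}, and paths through subnetworks appear in \cite{Kuditipudi}. The width $M+1$ is due
to Nguyen \cite{Nguyen}. Those paths have no relation to the gradient field.
Corollary~\ref{cor:iff} upgrades every theorem on connected sublevel sets of a tame loss to a theorem
on its training dynamics.

Outside machine learning, $d_G$ is known as an Agmon or Jacobi metric, and $d_G(x,y)+L(y)-L(x)$ is the
Freidlin--Wentzell quasi-potential \cite{FW}. Azizian, Iutzeler, Malick and Mertikopoulos
\cite{AIMM} use quasi-potentials to determine the global convergence time of stochastic gradient
descent on smooth coercive losses with finitely many critical components. In that setting, formula
\eqref{eq:valley} below is classical in substance. An unregularized network loss, however, is not
coercive. On unbounded domains, representation formulas for Hamilton--Jacobi equations involve an
ideal boundary \cite{IM}, and the determination of a function by its slope requires data along all
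asymptotically critical paths \cite{DLS}. The new point here is that, for a tame loss, this boundary
and the critical set together form a finite set. Finiteness of the corresponding \emph{values} of a
smooth tame loss is known \cite{KOS,DAcunto}, and was applied to networks in \cite{KGDJ}. For the size
of the analogous quotient in weak KAM theory, see \cite{FFR}.

\subsection{Notations}

We write $\cP_2(\Theta)$ for the probability measures with finite second moment on a Euclidean space
$\Theta$, and $\cW_1\le\cW_2$ for the Wasserstein distances. Curves are absolutely continuous, and
$|\eta'|$ is the metric derivative of $\eta$ \cite{AGS}. A continuous path of finite length is regarded
as a curve by parametrizing it by arc length. Constants $C$ may change from line to line.

\section{Problem Setup}\label{sec:setup}

\subsection{Preliminaries}\label{sec:prelim}

Let $(\cX,\rho)$ be either $\R^n$ or $(\cP_2(\Theta),\cW_2)$. A \emph{loss} is a function
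$L:\cX\to[0,\infty)$ that is Lipschitz on bounded sets and has $\inf L=0$. Its set of minimizers
$\cZ:=\{L=0\}$ may be empty. The slope
\[
G(x):=|\partial L|(x):=\limsup_{y\to x}\frac{(L(x)-L(y))^+}{\rho(x,y)}
\]
is Borel, is bounded on bounded sets, and vanishes on $\cZ$.

\begin{definition}[Finsler metric and energy \cite{AHPY}]
For a curve $\eta$, set $\len(\eta):=\int|\eta'|\,\d t$ and $\len_G(\eta):=\int G(\eta_t)|\eta'|\,\d t$.
With infima over curves from $x$ to $y$, define
\[
d_G(x,y):=\inf_\eta\len_G(\eta),\qquad
\cE_G^T(x,y):=\inf_\eta\int_0^T\Big(\tfrac12|\eta'|^2+\tfrac12G(\eta_t)^2\Big)\d t .
\]
\end{definition}

Using geodesics, we get $d_G\le C\rho$ on each bounded set, so $d_G$ is a continuous pseudo-distance.
Along a curve, $|(L\circ\eta)'|\le G(\eta)|\eta'|$ almost everywhere, as one sees from difference
quotients on the side where $L\circ\eta$ decreases. Hence
\begin{equation}\label{eq:basic}
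|L(x)-L(y)|\le d_G(x,y)\le\cE_G^T(x,y),
\end{equation}
and the function
\begin{equation}\label{eq:q}
q_\eta:=\tfrac12|\eta'|^2+\tfrac12G(\eta)^2+(L\circ\eta)'
\end{equation}
is nonnegative. A \emph{gradient flow}, or curve of maximal slope, is a curve with $q_\eta=0$ almost
everywhere. We define the \emph{steering cost} by
\[
J_T(x,y):=L(y)+\cE_G^T(x,y)-L(x)=\inf_\eta\int_0^Tq_\eta\,\d t .
\]
If $L\in C^1(\R^n)$, then $q_\eta=\frac12|\dot\eta+\nabla L(\eta)|^2$. Thus $J_T(x,y)$ is the least
energy $\frac12\int_0^T|v|^2\d t$ of a control that drives $\dot\eta=-\nabla L(\eta)+v$ from $x$ to $y$.
The next lemma is a quantitative form of \cite[Lemma 4.11]{AHPY}.

\begin{lemma}[Slow traversal]\label{lem:slow}
Let $\gamma$ be a curve from $x$ to $z\in\cZ$. Then
$\cE_G^T(x,z)\le\len_G(\gamma)+\len(\gamma)^2/(2T)$ for every $T>0$. In particular,
$J_T(x,z)\to d_G(x,z)-L(x)$ as $T\to\infty$.
\end{lemma}

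\begin{proof}
We may assume $\ell:=\len(\gamma)>0$. Run through $\gamma$ at speed $v=G+\ell/T$. This takes time at
most $T$, and $\frac12v^2+\frac12G^2=Gv+\ell^2/(2T^2)$. Then rest at $z$, which costs nothing. The
second claim follows from the first and \eqref{eq:basic}.
\end{proof}

\subsection{Tame losses}

A loss on $\R^n$ is \emph{tame} if it is definable in an o-minimal structure on the real field. After
subtracting the infimum, this covers the empirical square loss or cross-entropy of any finite network
built from ReLU, leaky or clipped ReLU, $\tanh$, sigmoid, softplus or GELU units; see \cite{KGDJ}. We
use the following facts from \cite{vdD}.
\begin{itemize}
\item[(T1)] Sets and functions described by first-order formulas in definable data are definable.
Examples are the slope and the derivative of a definable function. A definable family of nonempty
sets has a definable selection.
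\item[(T2)] A definable function of one variable is $C^1$ and monotone on each open interval of some
finite subdivision. In a definable family, the number of intervals can be bounded uniformly.
\item[(T3)] A definable set $A\subset\R^m\times\R^n$ is a finite union of cells. For each cell, there
are $k\ge0$ and a definable family of homeomorphisms from $(0,1)^k$ onto its nonempty fibers over
$\R^m$.
\end{itemize}

\subsection{Two-layer networks}

A neuron has parameters $\theta=(w,u)\in\Theta:=\R\times\R^{d+1}$, where $u=(a,b)$. A law
$\mu\in\cP_2(\Theta)$ defines the network $f_\mu(x):=\int w\,\sigma(a\cdot x+b)\,\mu(\d\theta)$. Given
data $(x_k,y_k)_{k=1}^M$, put
\[
\phi(u):=\big(\sigma(a\cdot x_k+b)\big)_{k=1}^M,\qquad \Phi(\theta):=w\,\phi(u),\qquad
F(\mu):=\int\Phi\,\d\mu\in\R^M,
\]
and let
\[
L(\mu):=\frac1M\sum_{k=1}^M\tilde L\big(F_k(\mu)-y_k\big).
\]
The linear derivative of $L$ at $\mu$ is $V_\mu(\theta):=w\,h_\mu(u)$, where
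\[
h_\mu(u):=r(\mu)\cdot\phi(u),\qquad r_k(\mu):=\tfrac1M\tilde L'\big(F_k(\mu)-y_k\big).
\]
For width $N$, write $\mu^\bt:=\frac1N\sum_i\delta_{\theta_i}$ and $L_N(\bt):=L(\mu^\bt)$. Let $G_N$ be
the slope of $L_N$ for the norm $(\frac1N\sum_i|\theta_i|^2)^{1/2}$ on $\Theta^N$. Multiplying this
norm by a constant does not change $d_{G_N}$.

\begin{assumption}\label{ass:nn}
\begin{itemize}
\item[(i)] The inputs $x_k$ are distinct.
\item[(ii)] $\tilde L$ is convex, has a Lipschitz derivative, and $\min\tilde L=0$.
\item[(iii)] $\sigma$ is Lipschitz and is not a polynomial.
\item[(iv)] At least one of the following holds: (B) $\sigma$ is bounded and $C^1$; (D) $\sigma$ and
$\tilde L$ are definable in a common o-minimal structure.
\end{itemize}
\end{assumption}

Case (B) is \cite[Assumption 4.1]{AHPY} for distinct inputs and a nonconstant $C^1$ activation. Case
(D) includes ReLU and the clipped ReLU used in \cite{AHPY}. Since
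$|\Phi(\theta)-\Phi(\theta')|\le C(1+|\theta|+|\theta'|)|\theta-\theta'|$, the function $L$ is Lipschitz
on $\cW_2$-bounded sets.

For every continuous non-polynomial $\sigma$, finite networks interpolate arbitrary values at distinct
inputs \cite[Theorem 5.1]{Pinkus}. We can therefore fix $u_1^*,\dots,u_M^*$ such that
\begin{equation}\label{eq:basis}
\phi(u_1^*),\dots,\phi(u_M^*)\ \text{ is a basis of }\R^M.
\end{equation}
In particular, $\cZ\ne\emptyset$. Its elements are the \emph{interpolators}.

\begin{lemma}\label{lem:slope}
Let Assumption~\ref{ass:nn} hold.
\begin{itemize}
\item[(a)] In case (B), $G(\mu)^2=\int|\nabla V_\mu|^2\d\mu=r(\mu)^\top\Sigma(\mu)\,r(\mu)$, where
$\Sigma(\mu):=\int D\Phi\,D\Phi^\top\d\mu$ is the $M\times M$ tangent Gram matrix.
\item[(b)] In case (D), $G(\mu^\bt)\le G_N(\bt)$ for all $\bt\in\Theta^N$.
\item[(c)] We have $|r|^2\le CL$. There is a concave nondecreasing function
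$\psi\in C([0,\infty))\cap C^1((0,\infty))$ with $\psi(0)=0$ and $\psi'(L)\,|r|\ge1$ on $\{L>0\}$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:proofs} contains the proof.

\section{The Finsler Metric of a Tame Loss}\label{sec:tame}

\subsection{A representation by valleys}

Throughout this section, $L$ is a tame loss on $\R^n$. Let $\hX$ be the complete metric space obtained
from $(\R^n,d_G)$ by identifying points at distance zero and completing. The natural map
$\pi:\R^n\to\hX$ is continuous and has dense image. We omit it inside $d_G$. By \eqref{eq:basic}, $L$
extends to a $1$-Lipschitz function on $\hX$.

\begin{definition}[Valleys and barriers]
A \emph{basin} is a connected component $U$ of a set $\{L<c\}\subset\R^n$, with $c\in(0,\infty]$, such
that $U\cap\{L<c'\}$ is connected or empty for every $c'<c$. A \emph{valley} is a basin that is maximal
under inclusion. The \emph{barrier} $H(z,z')$ between $z,z'\in\cZ$ is the infimum of the $c$ for which
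$z$ and $z'$ lie in the same component of $\{L<c\}$.
\end{definition}

These notions are purely topological. The loss need not attain its infimum on a valley, and the points
where it does may form an unbounded or disconnected set.

\begin{theorem}[Valley representation]\label{thm:valley}
A tame loss has finitely many valleys $U_1,\dots,U_K$, and they are disjoint. Put $c_i:=\inf_{U_i}L$.
There are distinct points $\xi_1,\dots,\xi_K\in\hX$ such that
\begin{equation}\label{eq:valley}
L(x)=\min_{1\le i\le K}\big\{c_i+d_G(x,\xi_i)\big\},\qquad x\in\R^n,
\end{equation}
and the minimum is attained at $i$ when $x\in U_i$. Every $z\in\cZ$ lies in some valley $U_i$, and then
$\pi(z)=\xi_i$. Moreover,
\begin{equation}\label{eq:barrier}
2H(z,z')\le d_G(z,z')\le2(K-1)H(z,z'),\qquad z,z'\in\cZ.
\end{equation}
\end{theorem}

\begin{remark}
A principle of the form \eqref{eq:principle} can thus choose among finitely many valleys, but never
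within one. Both constants in \eqref{eq:barrier} are sharp. Indeed, on the real line $d_G$ is the total
variation of $L$, and one can take $K$ wells separated by barriers of equal height.
\end{remark}

\begin{corollary}[Connected sublevel sets]\label{cor:iff}
For a tame loss, the following are equivalent:
\begin{itemize}
\item[(a)] $\{L<c\}$ is connected for every $c>0$;
\item[(b)] $d_G(x,y)\le L(x)+L(y)$ for all $x,y\in\R^n$.
\end{itemize}
If $\cZ\neq\emptyset$, they are also equivalent to each of the following:
\begin{itemize}
\item[(c)] $d_G(x,z)=L(x)$ for all $x\in\R^n$ and $z\in\cZ$;
\item[(d)] $J_T(x,z)\to0$ as $T\to\infty$, for all $x\in\R^n$ and $z\in\cZ$.
\end{itemize}
\end{corollary}

Without tameness, (a) does not imply (c), even for a coercive loss; see Appendix~\ref{app:counter}.

\subsection{Rest points and descent}

The proof rests on two lemmas. Define the set of \emph{rest points} by
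\[
\cS:=\pi(\{G=0\})\ \cup\ \big(\hX\setminus\pi(\R^n)\big).
\]

\begin{lemma}[Finitely many rest points]\label{lem:finite}
The set $\cS$ is finite.
\end{lemma}

\begin{proof}
For $R,s>0$, let $A(R,s):=\{x:\ |x|\le R,\ G(x)\le s\}$.

\medskip\noindent\textbf{Step 1 (A uniform cover).}
We claim that there are $p$ and $C$ such that every $A(R,s)$ is a union of at most $p$ sets of
$d_G$-diameter at most $CRs$. This follows from the usual length bound in definable families
(cf.\ \cite{YC}), whose proof we recall. Apply (T3) to $\{(R,s,x):x\in A(R,s)\}$, and let $p$ be the
number of cells. Two points in a fiber of one cell are joined, within that fiber, by the image of a
segment of $(0,1)^k$. These paths form a definable family. By (T2), each of their coordinates has at
most $q$ intervals of monotonicity, with $q$ independent of the path. Each coordinate therefore has
total variation at most $2qR$. So the path has length at most $2nqR$, and $G\le s$ along it.

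\medskip\noindent\textbf{Step 2 (Rest points are close to these sets).}
Let $\xi\in\cS$ and $\eps>0$. We show that, for all large $R$, the set $A(R,\eps/R)$ contains a point
within $d_G$-distance $\eps$ of $\xi$. This is clear if $\xi\in\pi(\{G=0\})$.

Otherwise $\xi\notin\pi(\R^n)$. Since $\pi$ maps compact sets to compact sets, any sequence in $\R^n$
whose image converges to $\xi$ is unbounded. Fix $x$ with $d_G(x,\xi)<\eps/4$, and let $R>2|x|$. Choose
$y$ with $|y|>R$ and $d_G(y,\xi)<\eps/4$, and a curve from $x$ to $y$ with $\len_G<\eps/2$. Before it
first leaves the ball of radius $R$, this curve has length at least $R/2$. Hence $G\le\eps/R$ at some
point of that part of the curve. This point is within $3\eps/4$ of $\xi$.

\medskip\noindent\textbf{Step 3 (Counting).}
Take $p+1$ points of $\cS$, and let $\eps>0$. Apply Step 2 to all of them with a common $R$. By Step 1,
two of them are within $(C+2)\eps$ of each other. As $\eps$ is arbitrary, two of the points coincide.
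\end{proof}

For a smooth loss, the next lemma follows by running the gradient flow. In general, we follow the
minimizers of $L$ on growing balls, a familiar device in tame optimization (see, e.g., \cite{JO}).

\begin{lemma}[Efficient descent]\label{lem:descent}
If $G(x)>0$ and $0<\kappa<1$, there is $y\in\R^n$ with $L(y)+\kappa\,d_G(x,y)<L(x)$.
\end{lemma}

\begin{proof}
Let $\Lambda(t):=\min_{|y-x|\le t}L(y)$. This function is continuous, and $\Lambda(t)<L(x)$ for $t>0$.
By (T1), we can choose a minimizer $\gamma(t)$ definably. By (T2), on some interval $(0,t_0)$ both
$\Lambda$ and $\gamma$ are $C^1$, and each coordinate of $\gamma'$ is monotone. Since
$|\gamma(t)-x|\le t$, l'H\^opital's rule shows that $\gamma'(0+)=\lim_{t\downarrow0}(\gamma(t)-x)/t$ has
norm at most $1$.

For every $y$, we have $L(y)\ge\Lambda(t+|y-\gamma(t)|)$. This gives $G(\gamma(t))\le-\Lambda'(t)$ on
$(0,t_0)$. Therefore
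\[
d_G(x,\gamma(t))\le\int_0^t-\Lambda'(s)\,|\gamma'(s)|\,\d s
\le\big(L(x)-L(\gamma(t))\big)\sup_{(0,t)}|\gamma'| .
\]
For small $t$, the supremum is less than $1/\kappa$. Take $y=\gamma(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valley}]
\textbf{Step 1 (Representation by rest points).}
Fix $x\in\R^n$ and $0<\kappa<1$. Ekeland's principle \cite{Ekeland} in the complete space $\hX$ gives a
point $\xi$ with
\[
L(\xi)+\kappa\,d_G(x,\xi)\le L(x),\qquad
L(\zeta)+\kappa\,d_G(\xi,\zeta)\ge L(\xi)\quad\text{for all }\zeta\in\hX .
\]
By Lemma~\ref{lem:descent}, the second property forces $\xi\in\cS$. Since $\cS$ is finite, one point
$\xi$ serves for a sequence $\kappa\uparrow1$. Together with \eqref{eq:basic}, this gives
$L(x)=\min_{\xi\in\cS}\{L(\xi)+d_G(x,\xi)\}$.

Let $\{\xi_1,\dots,\xi_K\}$ be a minimal subset of $\cS$ for which this formula holds for all $x$. Set
$c_i:=L(\xi_i)$; we check in Step 3 that these are the numbers in the statement. If
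$c_i=c_j+d_G(\xi_i,\xi_j)$ with $i\ne j$, the triangle inequality would allow us to discard $\xi_i$.
Hence $|c_i-c_j|<d_G(\xi_i,\xi_j)$, that is,
\begin{equation}\label{eq:merge}
c_{ij}:=\tfrac12\big(c_i+c_j+d_G(\xi_i,\xi_j)\big)>\max\{c_i,c_j\},\qquad i\ne j.
\end{equation}

\medskip\noindent\textbf{Step 2 (Sublevel sets are unions of balls).}
Put $g_i:=c_i+d_G(\cdot,\xi_i)$ and $B_i(c):=\{x\in\R^n:g_i(x)<c\}$. Then $\{L<c\}=\bigcup_iB_i(c)$. The
set $B_i(c)$ is open, and it is nonempty exactly when $c>c_i$.

It is also connected. Given $x,y\in B_i(c)$, choose $z$ with $d_G(z,\xi_i)<\eps$. There is a curve from
$z$ to $x$ with $\len_G<d_G(x,\xi_i)+\eps$, and along it $g_i\le g_i(x)+2\eps$. The same holds for $y$.
For small $\eps$, both curves stay in $B_i(c)$.

Next, for $i\neq j$,
\begin{equation}\label{eq:meet}
B_i(c)\cap B_j(c)\ne\emptyset\quad\Longleftrightarrow\quad c>c_{ij}.
\end{equation}
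The forward implication holds because $g_i+g_j\ge2c_{ij}$. For the converse, choose points of $\R^n$
within $\eps$ of $\xi_i$ and of $\xi_j$, and join them by a curve with
$\len_G\le d_G(\xi_i,\xi_j)+3\eps$. Along it, $g_i+g_j\le2c_{ij}+5\eps$. By \eqref{eq:merge}, the
difference $g_i-g_j$ changes sign along the curve when $\eps$ is small. At a zero of this difference,
$g_i=g_j\le c_{ij}+5\eps/2$, which is less than $c$ for small $\eps$.

\medskip\noindent\textbf{Step 3 (Identification of the valleys).}
Let $\bar c_i:=\min_{j\ne i}c_{ij}$, with $\bar c_1:=\infty$ if $K=1$. Suppose $c_i<c\le\bar c_i$. By
\eqref{eq:meet}, the set $B_i(c)$ is a component of $\{L<c\}$, and $L=g_i$ on it. Its intersection with
$\{L<c'\}$ is $B_i(c')$ for $c'<c$, so it is a basin.

Conversely, let $U$ be a component of $\{L<c\}$, and let $I$ be the set of those $i$ for which $B_i(c)$
meets $U$. Then $U=\bigcup_{i\in I}B_i(c)$. If $I=\{i\}$, then $c_i<c\le\bar c_i$ by \eqref{eq:meet}. If
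$|I|\ge2$, let $c'$ be the least $c_{ij}$ over distinct $i,j\in I$. Since $U$ is connected, $c'<c$. The
set $U\cap\{L<c'\}$ is the union of the disjoint open sets $B_i(c')$, $i\in I$. At least two of them are
nonempty, by \eqref{eq:merge}. So $U$ is not a basin.

The sets $U_i:=B_i(\bar c_i)$ are disjoint by \eqref{eq:meet}. They are therefore exactly the valleys,
and $\inf_{U_i}L=c_i$.

\medskip\noindent\textbf{Step 4 (Minimizers).}
If $z\in\cZ$, then $g_i(z)=0$ for some $i$. Thus $c_i=0$, $\pi(z)=\xi_i$ and $z\in U_i$. Let
$z'\in\cZ\cap U_j$. If $i=j$, all terms in \eqref{eq:barrier} vanish. If $i\ne j$, then \eqref{eq:meet}
gives $H(z,z')\le c_{ij}=d_G(z,z')/2$. For $c>H(z,z')$, the sets $B_i(c)$ and $B_j(c)$ are linked by a
chain of at most $K$ sets $B_l(c)$, each meeting the next. By \eqref{eq:meet}, consecutive centers are
at distance less than $2c$. This proves the upper bound.
\end{proof}

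\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Statement (a) says that $\R^n$ is a basin, which is equivalent to $K=1$. If $K=1$, then
$L=d_G(\cdot,\xi_1)$, and (b) follows. Conversely, (b) extends to $\hX$ by continuity. Choose $j$ with
$c_j=0$. Then $d_G(\xi_i,\xi_j)\le c_i$ for all $i$, so $K=1$ by \eqref{eq:merge}. Now let
$\cZ\ne\emptyset$. Then (b) implies (c) by \eqref{eq:basic}, and (c) implies (b) by the triangle
inequality. Finally, (c) and (d) are equivalent by Lemma~\ref{lem:slow}.
\end{proof}

\section{Selection among Interpolating Networks}\label{sec:nn}

\subsection{Networks of finite width}

\begin{proposition}[One spare neuron]\label{prop:finite}
Assume (i), (ii) and (D) of Assumption~\ref{ass:nn}, and let $\sigma$ be locally Lipschitz and not a
polynomial. If $N\ge M+1$, then for all $\bt,\bt'\in\Theta^N$,
\begin{equation}\label{eq:finite}
d_{G_N}(\bt,\bt')\le L_N(\bt)+L_N(\bt'),\qquad\text{with equality if }L_N(\bt')=0 .
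\end{equation}
For every $M\ge2$, the conclusion fails for some such network with $N=M$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:iff}, it suffices to show that the sublevel sets are connected. We adapt the
argument of \cite{Nguyen}. Two kinds of continuous move leave $F(\mu^\bt)$ unchanged. One can translate
$(w_i)$ along a vector $(\alpha_i)$ with $\sum_i\alpha_i\phi(u_i)=0$, and one can move $u_i$ freely when
$w_i=0$.

Let $j\le M$, and suppose that $u_i=u_i^*$ for all $i<j$. Since $N>M$, there is a nonzero relation
$(\alpha_i)$. By \eqref{eq:basis}, $\alpha_l\ne0$ for some $l\ge j$. Use the relation to make $w_l=0$. If
$l\ne j$, move $u_l$ to $u_j$, and use the relation $\phi(u_l)=\phi(u_j)$ to make $w_j=0$. Now move $u_j$
to $u_j^*$. After $M$ such steps, \eqref{eq:basis} lets us make $w_l=0$, and then $u_l=0$, for each
$l>M$. Every point is thus joined, at constant loss, to one fixed affine space on which only
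$w_1,\dots,w_M$ vary. On that space $L_N$ is convex, so all its sublevel sets are connected.

For $N=M$, take $d=1$, $\sigma=\exp$, $\tilde L(z)=z^2$, $x_1<\dots<x_M$ and $y_k=(-1)^k$. Interpolators
exist by \eqref{eq:basis}. If $L_N<1/M$, the network changes sign at least $M-1$ times. A nonzero
combination of fewer than $M$ exponentials has at most $M-2$ real zeros. Hence $a_1,\dots,a_M$ are
distinct on $\{L_N<1/M\}$, and their order is constant on each component of this set. Permuting the
neurons shows that the set is disconnected.
\end{proof}

\begin{remark}[Deep networks]
Consider a fully connected leaky-ReLU network with $M$ distinct inputs and a loss that is convex in the
outputs. Suppose that the first hidden layer has width at least $M+1$, and that the widths decrease
strictly from the second layer to the output. Nguyen \cite[Theorem 3.1]{Nguyen} proves that every set
$\{L\le c\}$ is connected. The strict sublevel sets are increasing unions of these. So, for the square
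loss or cross-entropy, Corollary~\ref{cor:iff} applies at every depth.
\end{remark}

\subsection{The mean-field model}

\begin{theorem}[All interpolators are equidistant]\label{thm:mf}
Under Assumption~\ref{ass:nn}, for every $\mu\in\cP_2(\Theta)$ and every $\nu\in\cZ$,
\[
d_G(\mu,\nu)=L(\mu)\qquad\text{and}\qquad\lim_{T\to\infty}J_T(\mu,\nu)=0 .
\]
In particular, the set on the right-hand side of \eqref{eq:principle} is $\cZ$.
\end{theorem}

\begin{remark}
Let $x$ be a new input. Interpolating $M+1$ points shows that $f_\nu(x)$ takes every real value as
$\nu$ ranges over $\cZ$. Thus no bound in terms of $\mu$, the data and $d_G(\mu,\nu)$ can control the
prediction $f_\nu(x)$, or any norm of $f_\nu$ that dominates point values, such as the Barron norm.
\end{remark}

We first join any two interpolators. The set $\cZ$ is convex, but a segment of mixtures can have
infinite $\cW_2$-length, and Appendix~\ref{app:counter} shows that such paths of minimizers are not
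enough in general. We use a path through subnetworks, in the manner of \cite{FB,Kuditipudi}.

\begin{lemma}\label{lem:path}
Any $\nu,\bar\nu\in\cZ$ are joined by a Lipschitz curve in $\cZ$. Hence $d_G(\nu,\bar\nu)=0$.
\end{lemma}

\begin{proof}
Let $\nu^{s}$ be the image of $\nu$ under $(w,u)\mapsto(sw,u)$, so that $F(\nu^s)=sF(\nu)$. Let
$(\zeta_t)_{t\in[0,1]}$ be a $\cW_2$-geodesic from $\nu^0$ to $\bar\nu^0$. It is supported in $\{w=0\}$.
Concatenate the following five Lipschitz curves, each with $t\in[0,1]$:
\[
\frac{\nu^{1+t}+\nu^{1-t}}2,\quad\frac{\nu^2+\zeta_t}2,\quad\frac{\nu^{2-2t}+\bar\nu^{2t}}2,\quad
\frac{\zeta_t+\bar\nu^2}2,\quad\frac{\bar\nu^t+\bar\nu^{2-t}}2 .
\]
Along them, $F$ stays on the segment from $F(\nu)$ to $F(\bar\nu)$. By convexity of $\tilde L$, the loss
stays zero.
\end{proof}

If a gradient flow from $\mu$ converges to a point of $\cZ$, this lemma already gives
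$d_G(\mu,\nu)=L(\mu)$. The substance of Theorem~\ref{thm:mf} is that it covers all other
initializations as well.

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
By \eqref{eq:basic} and Lemma~\ref{lem:slow}, it suffices to prove $d_G(\mu,\nu)\le L(\mu)$.

Consider case (D). The map $\bt\mapsto\mu^\bt$ is $1$-Lipschitz. So Lemma~\ref{lem:slope}(b) and
\eqref{eq:finite} give
\[
d_G(\mu^\bt,\mu^{\bt'})\le d_{G_N}(\bt,\bt')\le L(\mu^\bt)+L(\mu^{\bt'}),\qquad N\ge M+1 .
\]
Approximate $\mu$ and $\nu$ in $\cW_2$ by empirical measures with a common $N$, and use the continuity
of $d_G$ and $L$.

In case (B), Section~\ref{sec:tame} is not available. Appendix~\ref{app:bounded} constructs explicit
controls which show that $d_G(\mu,\cZ)\le L(\mu)$. Lemma~\ref{lem:path} then completes the proof.
\end{proof}

\subsection{The selection term of order \texorpdfstring{$1/T$}{1/T}}

The limit of the regularizer $\cE_G^T(\mu,\cdot)$ is constant on $\cZ$, so any preference among
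interpolators must come from a correction in $T$. We now compute the correction, in finite and infinite
dimension at once. Points of $\cX$ are denoted by $\mu,\nu$ in both settings.

\begin{assumption}[Convergent training]\label{ass:conv}
A gradient flow $(\mu_t)_{t\ge0}$ starts at $\mu$, is the only gradient flow from $\mu$ on each finite
time interval, and converges to some $\mu_\infty\in\cZ$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $\cX=\R^n$, and $L$ is tame and $C^1$.
\item[(b)] $\cX=\cP_2(\Theta)$, Assumption~\ref{ass:nn} holds with (B), and $\Sigma(\mu_\infty)$ is
positive definite.
\end{itemize}
\end{assumption}

In case (a), uniqueness is automatic if $\nabla L$ is locally Lipschitz, and $\cZ$ may be singular. In
case (b), uniqueness is standard when $\sigma'$ is Lipschitz and $\mu$ has compact support \cite{CB}.

Let $d_\cZ(\mu_\infty,\nu)$ be the infimum of $\len(\gamma)$ over the curves $\gamma$ in $\cZ$ from
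$\mu_\infty$ to $\nu$, and let it be $+\infty$ if there is no such curve. In case (b), it is finite
exactly when $\nu\in\cZ$, by Lemma~\ref{lem:path}.

\begin{theorem}[Long-time expansion]\label{thm:second}
Under Assumption~\ref{ass:conv}, for every $\nu\in\cX$,
\[
\lim_{T\to\infty}2T\,\Big(L(\nu)+\cE_G^T(\mu,\nu)-L(\mu)\Big)=d_\cZ(\mu_\infty,\nu)^2 .
\]
The convergence also holds in the sense of $\Gamma$-convergence on $(\cX,\rho)$.
\end{theorem}

\begin{remark}
For small $T$, the regularizer is compared in \cite[Theorem 4.16]{AHPY} with the ridge penalty
$\cW_2^2(\mu,\nu)/(2T)$. For large $T$, we find a penalty with the same weight. It is centered at the
limit of training instead of the initialization, and distance is measured inside $\cZ$. Expansions in
which an energy inside the wells follows a leading transition cost are known in the theory of phase
transitions, for wells that are smooth manifolds \cite{LPW}.
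\end{remark}

Let $\rho_1$ be the Euclidean distance in case (a), and $\cW_1$ in case (b). The following facts are
proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:weak}
Under Assumption~\ref{ass:conv}, the following hold.
\begin{itemize}
\item[(i)] $L$ is $\rho_1$-continuous. Consider a sequence of curves on a compact interval that stay in
a $\rho$-bounded set and have $\int|\eta'|^2\d t$ bounded. It has a subsequence converging pointwise in
$\rho_1$ to a curve, and both $\int|\eta'|^2\d t$ and $\int G(\eta)^2\d t$ are lower semicontinuous
along this subsequence.
\item[(ii)] There are $\delta>0$ and a concave nondecreasing
$\Psi\in C([0,\infty))\cap C^1((0,\infty))$ with $\Psi(0)=0$, such that $\Psi'(L(\nu))\,G(\nu)\ge1$
whenever $\rho_1(\nu,\mu_\infty)<\delta$ and $L(\nu)>0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
\textbf{Step 1 (Upper bound).}
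Let $\gamma$ be a curve in $\cZ$ from $\mu_\infty$ to $\nu$. For large $t$, Lemma~\ref{lem:weak}(ii)
gives $-\frac{\d}{\d t}\Psi(L(\mu_t))\ge|\mu'|(t)$ as long as $L(\mu_t)>0$. If the loss reaches zero, the
flow stops. Hence, for large $t_0$, the part of the flow after time $t_0$ has length at most
$\Psi(L(\mu_{t_0}))$. Its concatenation with $\gamma$ has $\len_G=L(\mu_{t_0})$. Follow the flow until
time $t_0$, and apply Lemma~\ref{lem:slow} to this concatenation. We obtain
\[
J_T(\mu,\nu)\le\frac{\big(\Psi(L(\mu_{t_0}))+\len(\gamma)\big)^2}{2(T-t_0)} .
\]
Let $T\to\infty$, then $t_0\to\infty$, and minimize over $\gamma$. This gives
$\limsup_{T\to\infty}2TJ_T(\mu,\nu)\le d_\cZ(\mu_\infty,\nu)^2$.

\medskip
For the lower bound, let $T_n\to\infty$ and $\nu_n\to\nu$. Let $\eta^n$ be curves on $[0,T_n]$ from $\mu$
to $\nu_n$. With the notation \eqref{eq:q}, put $q_n:=q_{\eta^n}$ and $e_n:=\int_0^{T_n}q_n\,\d t$.
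Suppose that $2T_ne_n\to A<\infty$. Both assertions of the theorem follow once we show that
$d_\cZ(\mu_\infty,\nu)^2\le A$.

\medskip\noindent\textbf{Step 2 (Bounded times).}
For fixed $t_0$,
\[
\int_0^{t_0}\Big(\tfrac12|(\eta^n)'|^2+\tfrac12G(\eta^n)^2\Big)\d t+L(\eta^n_{t_0})\le L(\mu)+e_n ,
\]
and $e_n\to0$. By Lemma~\ref{lem:weak}(i), every subsequence has a further subsequence that converges
on $[0,t_0]$ to a gradient flow from $\mu$. By uniqueness, $\eta^n_{t_0}\to\mu_{t_0}$ in $\rho_1$.

\medskip\noindent\textbf{Step 3 (Descent to the level $\eps/T_n$).}
Fix $\eps\in(0,\delta)$, and choose $t_0$ such that
\begin{equation}\label{eq:t0}
\rho_1(\mu_{t_0},\mu_\infty)+\Psi(L(\mu_{t_0}))+L(\mu_{t_0})<\eps .
\end{equation}
Put $\ell_n:=\eps/T_n$. Let $t_n$ be the first $t\in[t_0,T_n]$ at which $L(\eta^n_t)\le\ell_n$ or
$\rho_1(\eta^n_t,\mu_\infty)\ge\eps$, and let $t_n:=T_n$ if there is none. On $(t_0,t_n)$,
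Lemma~\ref{lem:weak}(ii) and Young's inequality give
\[
\frac{\d}{\d t}\Psi(L(\eta^n))=\Psi'(L(\eta^n))\Big(q_n-\tfrac12|(\eta^n)'|^2-\tfrac12G(\eta^n)^2\Big)
\le\Psi'(\ell_n)\,q_n-|(\eta^n)'| .
\]
By concavity, $\Psi'(\ell_n)\le\Psi(\ell_n)/\ell_n$. Therefore
\[
\int_{t_0}^{t_n}|(\eta^n)'|\,\d t\le\Psi(L(\eta^n_{t_0}))+\frac{T_ne_n}{\eps}\,\Psi(\ell_n),
\]
and the last term tends to zero. By Step 2 and \eqref{eq:t0}, we get
$\rho_1(\eta^n_{t_n},\mu_\infty)<\eps$ for large $n$. Consequently, $L(\eta^n_{t_n})\le\ell_n$ or
$t_n=T_n$.

\medskip\noindent\textbf{Step 4 (The remaining motion).}
In both cases, \eqref{eq:q} gives $\frac12\int_{t_n}^{T_n}|(\eta^n)'|^2\d t\le e_n+\ell_n$. By
Cauchy--Schwarz, the restriction of $\eta^n$ to $[t_n,T_n]$ has squared length at most
$2T_ne_n+2\eps$. Since $(L\circ\eta^n)'\le q_n$, the loss along it is at most $L(\eta^n_{t_0})+e_n$.

Taking $n$ large, we obtain a curve in $\{L<\eps\}$ of squared length at most $A+3\eps$. It starts
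within $\eps$ of $\mu_\infty$ in $\rho_1$, and ends within $\eps$ of $\nu$ in $\rho$. Parametrize it at
constant speed on $[0,1]$, and let $\eps\to0$. Lemma~\ref{lem:weak}(i) yields a curve in $\cZ$ from
$\mu_\infty$ to $\nu$ of length at most $\sqrt A$.
\end{proof}

\section{Conclusion, Limitations and Future Work}

The Finsler metric $d_G$ measures barriers between minimizers and makes no other distinction among
them. Overparametrization removes the barriers, and the loss is then the distance to every
interpolator. The selection principle \eqref{eq:principle} is true, but for mean-field networks every
interpolator satisfies it. The same identity is a positive statement about training: from any
initialization, each interpolator can be reached with arbitrarily little control energy.

Our results do not say that the unforced flow converges, nor which interpolator it finds when it does.
Theorem~\ref{thm:mf} gives no rate in $T$, and the controls in Appendix~\ref{app:bounded} may act for a
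very long time. The exact rate in Theorem~\ref{thm:second} requires a convergent flow and a $C^1$ loss.
In the mean-field model, it also requires a nondegenerate limit. All results on networks concern finite
data sets.

It would be interesting to find the decay of the steering cost when the unforced flow diverges, and to
decide whether Theorem~\ref{thm:mf} extends to population losses.

\appendix

\section{A Counterexample without Tameness}\label{app:counter}

The following example uses an idea of Whitney \cite{Whitney}, which Mather \cite{Mather} applied to
Aubry sets. By Assouad's embedding theorem \cite{Assouad}, there are $n$ and $\gamma:[0,1]\to\R^n$ with
\[
C^{-1}|s-t|\le|\gamma(s)-\gamma(t)|^2\le C|s-t| .
\]
Let $\Gamma:=\gamma([0,1])$ and $L:=\dist(\cdot,\Gamma)^2$. This loss is coercive and Lipschitz on
bounded sets, with $\cZ=\Gamma$ and $G=2\dist(\cdot,\Gamma)$. Its strict sublevel sets are unions of
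balls centered on the connected set $\Gamma$, so they are connected.

Define $g$ on $\Gamma$ by $g(\gamma(t)):=t$. Then $|g(x)-g(y)|\le C|x-y|^2$. By Whitney's extension
theorem in the form of \cite[Chapter VI, Theorem 4]{Stein}, $g$ extends to a function on $\R^n$ whose
gradient is Lipschitz and vanishes on $\Gamma$. Thus $|\nabla g|\le CG$. Integrating along curves gives
\[
d_G(\gamma(s),\gamma(t))\ge C^{-1}|s-t| .
\]
So $L$ has a single valley, and yet $d_G$ separates all its minimizers.

\section{Proof of Theorem~\ref{thm:mf} for Bounded Activations}\label{app:bounded}

We assume (B), and prove that $d_G(\mu,\cZ)\le L(\mu)$. The controls keep inserting small masses of
neurons at useful positions. This resembles conditional gradient methods \cite{Bach} and the
re-injection of neurons in \cite{WLLM}. The sign argument in Case 2 below comes from the escape analysis
of \cite{CB}. Here the inserted mass has to be transported, at vanishing total cost, while the other
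neurons may be escaping to infinity.

\paragraph{Controlled particles.}
Consider $\eta_t=\sum_ip_i\delta_{\theta_i(t)}$ with finitely many particles. An atom may be split into
several particles. Write $r_t,h_t,V_t$ for the quantities associated with $\eta_t$, and define the
control $v_i:=\dot\theta_i+\nabla V_t(\theta_i)$. At each time, each particle is in one of three modes,
and modes change only finitely often:
\[
\begin{array}{lll}
\text{free:}&\dot w=-h_t(u),\quad\dot u=-w\nabla h_t(u),&|v|^2=0;\\[2pt]
\text{pinned:}&\dot w=-h_t(u),\quad\dot u=0,&|v|^2=w^2|\nabla h_t(u)|^2;\\[2pt]
\text{carried:}&w=0,\quad\dot u\text{ a prescribed constant},\qquad&|v|^2=h_t(u)^2+|\dot u|^2 .
\end{array}
\]
Let $Q(t)$ be the sum of $p_i|\dot\theta_i|^2$ over the free and pinned particles. Carried particles do
not affect $F$, so
\begin{equation}\label{eq:diss}
\frac{\d}{\d t}L(\eta_t)=-Q(t).
\end{equation}
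Solutions exist locally by Peano's theorem, and \eqref{eq:diss} excludes blow-up. We do not need
uniqueness. By \eqref{eq:diss} and Lemma~\ref{lem:slope}(c), $|h_t(u)|$ is bounded in terms of
$L(\eta_0)$, uniformly in $t$ and $u$. Expanding $|v_i|^2$, and using \eqref{eq:basic} and
Lemma~\ref{lem:slope}(a), we find
\begin{equation}\label{eq:cost}
d_G(\eta_0,\eta_t)\le L(\eta_0)-L(\eta_t)+\frac12\int_0^t\sum_ip_i|v_i|^2\,\d s .
\end{equation}
We call the last term the \emph{cost}.

\begin{lemma}[Pinning]\label{lem:pin}
Let $\eta_0$ be finitely supported, and suppose that it contains one particle of mass $m$ at each of the
points $(0,u_1),\dots,(0,u_l)$. Assume that $\sum_j\phi(u_j)\phi(u_j)^\top\succeq\lambda I$ with
$\lambda>0$, and that $\|D\phi(u_j)\|\le\omega$ for all $j$. Then, with $L_0:=L(\eta_0)$,
\[
d_G(\eta_0,\cZ)\le L_0+\frac{\omega^2L_0\,\psi(L_0)^2}{2\lambda^2m^2}.
\]
\end{lemma}

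\begin{proof}
Pin these particles, and leave all others free. Then $Q\ge m\sum_jh_t(u_j)^2\ge\lambda m|r_t|^2$. By
\eqref{eq:diss} and Lemma~\ref{lem:slope}(c), we have
$-\frac{\d}{\d t}\psi(L(\eta_t))\ge\sqrt{\lambda mQ}$ while $L(\eta_t)>0$. If the loss reaches zero, the
motion stops. Therefore
\[
\int_0^\infty\sqrt Q\,\d t\le\frac{\psi(L_0)}{\sqrt{\lambda m}},\qquad
\int_0^\infty|r_t|^2\,\d t\le\frac{L_0}{\lambda m}.
\]
So $\eta_t$ converges in $\cW_2$. The limit has $r=0$, and hence belongs to $\cZ$. The first bound also
gives $m\sum_jw_j(t)^2\le\psi(L_0)^2/(\lambda m)$ for the pinned particles. Since
$|\nabla h_t(u_j)|\le\omega|r_t|$, the claim follows from \eqref{eq:cost} as $t\to\infty$.
\end{proof}

Both $d_G(\cdot,\cZ)$ and $L$ are continuous. We may therefore assume that $\mu$ is finitely supported
and has an atom at a point of our choice. Below, constants may depend on $\mu$, the data, $\sigma$ and
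$\tilde L$, but not on the parameters $\eps,m,R,\tau$. Particles whose mode is not specified are free.

\medskip\noindent\textbf{Case 1 ($\sigma'$ has no zero).}
Then $\sigma$ is strictly monotone and bounded. So $\sigma'\in L^1(\R)$, and the limits
$\sigma(\pm\infty)$ are distinct. Assume that $\mu$ has an atom at the origin.

Choose $a$ such that the numbers $a\cdot x_k$ are distinct. For $j=0,\dots,M$, choose $b_j$ such that
the numbers $z_{jk}:=a\cdot x_k+b_j$, $1\le k\le M$, are nonzero and exactly $j$ of them are positive.
Put $e_j:=(a,b_j)$. As $R\to\infty$, the vectors $\phi(Re_j)$ converge. The successive differences of
their limits are nonzero multiples of the $M$ coordinate vectors. Hence
$\sum_j\phi(Re_j)\phi(Re_j)^\top\succeq\lambda I$ for some $\lambda>0$ and all large $R$. Moreover,
\[
\omega(R):=\max_j\|D\phi(Re_j)\|\le C\sum_{j,k}|\sigma'(Rz_{jk})|
\]
is integrable on $(0,\infty)$, so $\liminf_{R\to\infty}R\,\omega(R)=0$.

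Fix $\eps>0$, and let $R$ be large. Carry $M+1$ particles of mass $m=\eps/R$ from the origin to the
points $(0,Re_j)$ in time $R$. The cost is at most $CmR=C\eps$. By \eqref{eq:cost} and
Lemma~\ref{lem:pin},
\[
d_G(\mu,\cZ)\le L(\mu)+C\eps+C\big(R\,\omega(R)/\eps\big)^2 .
\]
Let $R\to\infty$ along a suitable sequence, and then let $\eps\to0$.

\medskip\noindent\textbf{Case 2 ($\sigma'(b_0)=0$ for some $b_0$).}
Put $u_0:=(0,b_0)$, so that $D\phi(u_0)=0$. Assume that $\mu$ has an atom of mass $2m_0>0$ at $(0,u_0)$.
Fix $0<m\le m_0/(2M)$ and $\eps>0$. A waiting time $\tau\ge1$ will be chosen last.

\medskip\noindent\emph{Step 1 (A reserve).}
Pin a particle of mass $m_0$ at $u_0$. This costs nothing, because $\nabla h_t(u_0)=0$. By
\eqref{eq:diss}, its presence forces
\[
m_0\int_0^th_s(u_0)^2\,\d s\le L(\mu)\qquad\text{for all }t .
\]
Keep a reserve of mass $2Mm$ at $(0,u_0)$, carried with velocity zero. By the last inequality, this
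costs at most $Cm$, however long the reserve is kept.

\medskip\noindent\emph{Step 2 (Stages).}
Stage $k=1,2,\dots$ starts at time $(k-1)(\tau+1)$. During its first unit of time, carry $M$ particles
of mass $\delta_k$ from the reserve to the points $(0,u_j^*)$ of \eqref{eq:basis}. This costs at most
$C\delta_k$. Let $t_k$ be their arrival time, and set them free from then on. If $L(\eta_{t_k})<\eps$,
stop. Otherwise, complete the stage by waiting for time $\tau$. We claim that, for
$\delta_k:=1/(C_1k\tau^3)$ with a suitable constant $C_1$, every completed stage satisfies
\begin{equation}\label{eq:gain}
\Delta_k:=L(\eta_{t_k})-L(\eta_{t_k+\tau})\ge\kappa^2\tau\delta_k ,
\end{equation}
where $\kappa>0$ depends on $\eps$ but not on $k$ or $\tau$.

In a completed stage, Lemma~\ref{lem:slope}(c) gives $|r_{t_k}|\ge1/\psi'(\eps)$. By \eqref{eq:basis},
there is then $j$ with $|h_{t_k}(u_j^*)|\ge2\kappa$, for such a number $\kappa$. Let $(w,u)$ be the
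particle released at $(0,u_j^*)$, and put $g(t):=h_t(u(t))$. Assume $g(t_k)\ge2\kappa$; the other sign is
symmetric. We have
\[
\dot w=-g,\qquad\dot g=\dot r_t\cdot\phi(u)-w\,|\nabla h_t(u)|^2 .
\]
As long as $g>0$, we have $w\le0$, and hence $\dot g\ge-C|\dot r_t|$.

If $g\ge\kappa$ throughout $[t_k,t_k+\tau]$, then $Q\ge\delta_k\kappa^2$ there, and \eqref{eq:gain}
follows. Otherwise, $\kappa\le C\int_{t_k}^{t_k+\tau}|\dot r_t|\,\d t$. Since $\tilde L'$ is Lipschitz and
$\|D\Phi\|\le C(1+|w|)$,
\[
|\dot r_t|^2\le C\Big(1+\int w^2\,\d\eta_t\Big)Q(t),\qquad
\Big(\int w^2\,\d\eta_t\Big)^{1/2}\le C+\int_0^t\sqrt Q\,\d s\le C+\sqrt{tL(\mu)} .
\]
During stage $k$, we have $t\le2k\tau$. Cauchy--Schwarz now gives $\kappa^2\le C_1k\tau^2\Delta_k$, with
a constant $C_1$ that does not depend on the masses $\delta_1,\delta_2,\dots$. Using this constant in the
definition of $\delta_k$, we obtain \eqref{eq:gain} again.

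\medskip\noindent\emph{Step 3 (Termination).}
By \eqref{eq:gain}, the sum of $\delta_k$ over the completed stages is at most $L(\mu)/(\kappa^2\tau)$.
Choose $\tau$ so large that
\[
\frac{L(\mu)}{\kappa^2\tau}+\frac1{C_1\tau^3}\le m .
\]
By induction, each stage can be started, and the stages together use at most half of the reserve. Since
$\sum_k\delta_k=\infty$, the procedure stops after finitely many stages, with loss below $\eps$.

Use the other half of the reserve to carry $M$ particles of mass $m$ to the points $(0,u_j^*)$ in unit
time. The total cost so far is at most $Cm$, and the loss is still below $\eps$. By \eqref{eq:cost} and
Lemma~\ref{lem:pin},
\[
d_G(\mu,\cZ)\le L(\mu)+Cm+\frac{C\eps\,\psi(\eps)^2}{m^2}.
\]
Let $\eps\to0$, and then $m\to0$. \qed

\section{Postponed proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
(a) The derivative $D\Phi$ is continuous and has linear growth, so $X\mapsto D\Phi(X)$ is continuous from
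$L^2$ to $L^2$. Hence the lift $X\mapsto L(\mathrm{Law}(X))$ is continuously differentiable on $L^2$,
with gradient $\nabla V_\mu(X)$ at $X\sim\mu$. Realizing optimal couplings on a rich probability space
gives $G(\mu)\le\|\nabla V_\mu\|_{L^2(\mu)}$. The perturbations $X-t\nabla V_\mu(X)$ give the reverse
inequality.

(b) Put $\mu:=\mu^\bt$, $V:=V_\mu$, $g_i:=|\partial V|(\theta_i)$ and
$\bar g:=(\frac1N\sum_ig_i^2)^{1/2}$. Since $V$ has at most quadratic growth, for each $\eps>0$ we have
\[
V(\theta_i)-V(\theta)\le(g_i+\eps)|\theta-\theta_i|+C_\eps|\theta-\theta_i|^2,\qquad\theta\in\Theta .
\]
Convexity of $\tilde L$ gives $L(\mu)-L(\nu)\le\int V\,\d(\mu-\nu)$. Integrating the display against an
optimal coupling, and applying Cauchy--Schwarz, we obtain $G(\mu)\le\bar g$.

The function $V$ is definable and locally Lipschitz. By (T2), it has one-sided directional derivatives.
By the Lipschitz bound, the difference quotients converge uniformly over unit directions. So, whenever
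$g_i>0$, there is a unit vector $e_i$ with $V(\theta_i+te_i)=V(\theta_i)-tg_i+o(t)$. Move each such
$\theta_i$ to $\theta_i+tg_ie_i$. The displacement has norm $t\bar g$. Since $\tilde L$ is $C^1$, the loss
$L_N$ decreases by $t\bar g^2+o(t)$. Thus $G_N(\bt)\ge\bar g$.

(c) If $\tilde L'$ is $\beta$-Lipschitz, then $\tilde L\ge0$ implies $(\tilde L')^2\le2\beta\tilde L$. This
gives the first claim. For the second, let $\psi(\ell)$ be $M$ times the Lebesgue measure of
$\{0<\tilde L\le\ell\}$. The set $\{\tilde L>0\}$ consists of at most two half-lines. On each of them,
$\tilde L$ is a convex increasing function of the distance to the endpoint, with positive derivative. The
function $\psi/M$ is the sum of the inverses of these functions. So $\psi$ is concave and has the stated
regularity, and $\psi'(\tilde L(z))\,|\tilde L'(z)|\ge M$ when $\tilde L(z)>0$. If $L(\mu)>0$, some
$z=F_k(\mu)-y_k$ satisfies $\tilde L(z)\ge L(\mu)$. As $\psi'$ is nonincreasing,
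$\psi'(L(\mu))\,|r_k(\mu)|\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
(i) In both cases, closed $\rho$-balls are $\rho_1$-compact, and $\rho$ is $\rho_1$-lower semicontinuous.
In case (a), $L$ and $G$ are continuous. In case (b), $\Phi$ is continuous with linear growth, so $F$,
$L$ and $r$ are $\cW_1$-continuous. For continuous and compactly supported $\chi:\Theta\to[0,1]$, the
matrix
\[
\Sigma_\chi(\nu):=\int\chi\,D\Phi\,D\Phi^\top\d\nu
\]
is $\cW_1$-continuous as well. Hence $G^2=\sup_\chi r^\top\Sigma_\chi r$ is $\cW_1$-lower semicontinuous.

The curves in the statement are uniformly $\frac12$-H\"older for $\rho$, and thus for $\rho_1$. The
Arzel\`a--Ascoli theorem gives a subsequence that converges in $\rho_1$ to some path $\eta$. If $m$ is a
weak $L^2$-limit of the metric derivatives along a further subsequence, then
$\rho(\eta_s,\eta_t)\le\int_s^tm$. So $\eta$ is a curve, and the kinetic term is lower semicontinuous.
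Fatou's lemma handles the term in $G$.

(ii) In case (a), this is the Kurdyka--{\L}ojasiewicz inequality for definable functions
\cite{Kurdyka}, in its version with a concave desingularizing function \cite{ABRS}. We shrink $\delta$ so
that the values of $L$ lie in the range where it applies, and extend $\Psi$ affinely beyond that range.
In case (b), choose $\chi$ such that $\Sigma_\chi(\mu_\infty)$ is positive definite. Then
$\Sigma\succeq\Sigma_\chi\succeq c^2I$ on a $\cW_1$-neighborhood of $\mu_\infty$, for some $c>0$. There we
have $G\ge c|r|$, and $\Psi:=\psi/c$ works by Lemma~\ref{lem:slope}(c).
\end{proof}

\end{document}
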